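# Self-Consuming Loops Are Stable at Every Synthetic Data Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly fine-tuned on a mixture of real data and their own output. For general parametric models, the known stability theorems for this loop restrict the synthetic-to-real ratio $\lambda$ or the misspecification. They also need a good initial model, and they either ignore sampling error or assume a bound on it. We show that the loop is locally stable for every $\lambda$, every correction strength $\gamma$, and any amount of misspecification, and we find its exact rate. For smooth models trained on $n$ real samples, we prove that the error settles at order $\nu^{-1/2}$, where $\nu=n(1+\lambda\gamma/(1+\gamma))$. The constants are independent of $\lambda$, $\gamma$, and the generation, and we identify the leading term exactly. Finally, correction above an explicit threshold gives stability from every initialization at every $\lambda$. This establishes a conjecture of Gillman et al. (2024), and a Gaussian example shows that the threshold cannot be lowered in general.

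## 1. Introduction

A generative model that is repeatedly trained on its own samples can collapse (Shumailov et al., 2024; Alemohammad et al., 2024). Bertrand et al. (2024) showed that keeping the real dataset prevents this when the ratio $\lambda$ of synthetic to real data is small.

Gillman et al. (2024) added a correction of strength $\gamma$, which moves the synthetic distribution toward the best model $p_{\theta^\star}$. Their main result, Theorem 4.3, assumes that $\theta_0$ is close to $\theta^\star$ and that $\lambda(1+\varepsilon L/\alpha)<\frac{1+\gamma}{2+\gamma}$. Here $\varepsilon$ measures misspecification, $L$ smoothness, and $\alpha$ curvature. It concludes that, with probability $1-\delta$,

$$
\|\theta_t-\theta^\star\|\le \tau_n(\delta/t)\sum_{i=0}^t\rho_{\rm G}^{\,i}+\rho_{\rm G}^{\,t}\|\theta_0-\theta^\star\|,
\qquad
\rho_{\rm G}=\frac1{1+\gamma}\cdot\frac{\lambda(\alpha+\varepsilon L)}{\alpha-\lambda(\alpha+\varepsilon L)},
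\tag{1}
$$

where $\tau_n$ is an assumed bound on the error of one update. The hypothesis forces $\lambda<1$, however strong the correction. Their Conjecture 4.7 predicts that correction allows both a larger $\lambda$ and a worse initial model.

Our **main theoretical findings** are:

1. **No restriction on $\lambda$ is needed** (Theorem 4.3). Under the assumptions behind (1), the minus sign in $\rho_{\rm G}$ can be replaced by a plus sign. We also determine the exact rate.
2. **Sampling error does not grow with $\lambda$ or $t$** (Theorem 4.5, our main result). We prove a finite-sample bound from smoothness and moment conditions, with constants uniform in $n,\lambda,\gamma,t$, and we find its exact leading term. Even without correction, synthetic data costs at most $d/(4n)+O(n^{-3/2})$ in long-run expected log-loss, where $d$ is the number of parameters.
3. **Correction gives global stability** (Theorem 4.8). Above a threshold on $\gamma$ that does not depend on $\lambda$, the bound holds from every initialization. Below the threshold it can fail.

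## 2. Related Work

### 2.1. Training Generative Models on Synthetic Data

The closest results concern the same loop as ours. All are local. The table uses the notation of Section 4.1.

| Result | Restriction | Rate | Sampling error |
|---|---|---|---|
| Bertrand et al. (2024), for $\gamma=0$; Gillman et al. (2024) | $\lambda(1+\frac{\varepsilon L}{\alpha})<\frac{1+\gamma}{2+\gamma}$ | $\rho_{\rm G}$ | bound assumed |
| Ferbach et al. (2024), $\gamma=0$ | $\varepsilon L<\alpha$ and $2\lambda\varepsilon L<\alpha$ | $\frac{\lambda(\alpha+\varepsilon L)}{\alpha+\lambda(\alpha-\varepsilon L)}$ | not treated |
| Wei et al. (2026), one model, $\gamma=0$ | $\varepsilon L<\alpha$ and rate below $1$ | $\frac{\lambda\lVert F\rVert}{\alpha+\lambda(\alpha-\varepsilon L)}$ | not treated |
| This paper | none | $\frac1{1+\gamma}\frac{\lambda\kappa_1}{1+\lambda\kappa_1}$, exact | exact to leading order |

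Hardt (2026) obtains global convergence at the population level when the model can reproduce its training mixture exactly. He et al. (2025) and Turgeman and Tirer (2026) give sharp results for Gaussian estimation with fresh real data. Sheen and Zhou (2026) study verified synthetic data in linear regression.

When synthetic data accumulates, Dey and Donoho (2024) find the asymptotic variance for exponential families. Barzilai and Shamir (2025) prove finite-sample bounds in that setting for smooth, well-specified models, provided $n$ is at least polylogarithmic in the number of generations. We share their use of martingale cancellation across generations. Our loop replaces its synthetic data at each generation, and we allow misspecification and correction.

### 2.2. The EM Algorithm

For $\gamma=0$, the loop is the stochastic EM algorithm (Celeux and Diebolt, 1985) with $\lambda n$ entirely missing observations. In that case our rate is the "fraction of missing information" of Dempster et al. (1977). If the model is also well specified, our leading variance term agrees with the asymptotic formula of Nielsen (2000), in which the missing fraction is fixed. What we add is a nonasymptotic theorem that remains uniform as this fraction tends to one, and that covers misspecification and correction. Our global argument builds on the descent analysis of Wu (1983) and on the proximal view of EM due to Chrétien and Hero (2000).

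## 3. Overall Training Procedure

Let $\{p_\theta:\theta\in\Theta\subset\mathbb R^d\}$ be a class of densities, and write $\ell_\theta=\log p_\theta$. Expected log-likelihoods are assumed finite, and $\theta^\star$ maximizes $\mathbb E_{p_{\rm data}}\ell_\theta$. Following Gillman et al., the correction of strength $\gamma\ge0$ is

$$\pi_\gamma p_\theta=\frac{p_\theta+\gamma p_{\theta^\star}}{1+\gamma}.$$

We take $m=\lambda n$ to be an integer and put $N=n+m$.

> **Algorithm 1. Iterative fine-tuning over a region $\Theta'\subseteq\Theta$.**
> Draw $X_1,\dots,X_n$ independently from $p_{\rm data}$, once. Start from a fixed $\theta_0\in\Theta'$, or from the maximum likelihood estimate (MLE) $\hat\theta\in\arg\max_{\Theta'}\sum_i\ell_\theta(X_i)$. For $t=0,1,\dots$:
>
> 1. Given the past, draw $Y_{t,1},\dots,Y_{t,m}$ independently from $\pi_\gamma p_{\theta_t}$.
> 2. Let $\theta_{t+1}$ be any measurably chosen maximizer over $\Theta'$ of
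> $$\Phi_t(\theta')=\frac1N\Big[\sum_{i=1}^n\ell_{\theta'}(X_i)+\sum_{j=1}^m\ell_{\theta'}(Y_{t,j})\Big].$$

The *global loop* has $\Theta'=\Theta$. The *local loop* takes $\Theta'$ to be a small fixed neighborhood of $\theta^\star$, which makes precise the local maximization used in earlier work.

## 4. Theoretical Analysis

### 4.1. Preliminaries

Let $\varepsilon$ be the Wasserstein-2 distance between $p_{\theta^\star}$ and $p_{\rm data}$. Define

$$
A=-\mathbb E_{p_{\rm data}}\nabla^2\ell_{\theta^\star},\qquad
F=-\mathbb E_{p_{\theta^\star}}\nabla^2\ell_{\theta^\star},\qquad
\Omega=\mathbb E_{p_{\rm data}}\nabla\ell_{\theta^\star}\nabla\ell_{\theta^\star}^\top .
$$

Let $\kappa_1\ge\dots\ge\kappa_d$ be the eigenvalues of $A^{-1}F$. For $\beta\in(0,1)$, set

$$
\rho_\star=\frac1{1+\gamma}\cdot\frac{\lambda\kappa_1}{1+\lambda\kappa_1},\qquad
\rho_\beta=\rho_\star+\beta(1-\rho_\star).
$$

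We write $B_r=\{\theta:(\theta-\theta^\star)^\top A(\theta-\theta^\star)\le r^2\}$.

#### 4.1.1. Understanding the effective sample size

On average, a synthetic batch contains $m_0=m/(1+\gamma)$ draws from the current model and $m_1=\gamma m/(1+\gamma)$ draws from $p_{\theta^\star}$. Only the latter and the real data pull the model toward $\theta^\star$. We therefore call

$$\nu=n+m_1$$

the *effective sample size*.

#### 4.1.2. Understanding the weight update

The population version of $\Phi_t$ is $\Psi_{\theta_t}$, where

$$\Psi_\theta(\theta')=\frac{\mathbb E_{p_{\rm data}}\ell_{\theta'}+\lambda\,\mathbb E_{\pi_\gamma p_\theta}\ell_{\theta'}}{1+\lambda}.$$

Write $\mathrm{KL}(\theta\|\theta')$ for $\mathrm{KL}(p_\theta\|p_{\theta'})$, and let $R(\theta)=\mathbb E_{p_{\rm data}}(\ell_{\theta^\star}-\ell_\theta)$ be the excess log-loss. Up to a term that does not involve $\theta'$,

$$
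-\Psi_\theta(\theta')=V(\theta')+\frac{m_0}{N}\mathrm{KL}(\theta\|\theta'),
\qquad
V(\theta'):=\frac{nR(\theta')+m_1\mathrm{KL}(\theta^\star\|\theta')}{N}.
\tag{2}
$$

Thus the population update is a proximal step on $V$. Uncorrected samples penalize moving away from the current model, but they cannot make $V$ increase. This is why no upper bound on $\lambda$ is needed.

### 4.2. Assumptions

Our first assumption is that of Gillman et al. As in their paper, $\pi_\gamma\mathcal G^\infty_\lambda(\theta)$ is the local maximizer of $\Psi_\theta$ near $\theta^\star$, and $\pi_\gamma\mathcal G_\lambda^n(\theta)$ is its finite-sample counterpart.

**Assumption 4.1.**

1. The map $x\mapsto\nabla^2\ell_{\theta^\star}(x)$ is $L$-Lipschitz.
2. The map $\theta\mapsto\mathbb E_{p_{\rm data}}\ell_\theta$ is $C^2$ near the interior point $\theta^\star$, and $A\succeq\alpha I\succ0$.
3. There is a neighborhood of $\theta^\star$ on which, at each generation and with probability at least $1-\delta$, we have $\sup_\theta\|\pi_\gamma\mathcal G_\lambda^n(\theta)-\pi_\gamma\mathcal G_\lambda^\infty(\theta)\|\le\tau_n(\delta)$.

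We also include the regularity that their proof uses implicitly. The map $(\theta,\theta')\mapsto\nabla_{\theta'}\mathbb E_{p_\theta}\ell_{\theta'}$ is $C^1$ near $(\theta^\star,\theta^\star)$, and Hessians at $\theta^\star$ may be taken under the expectation.

Item 3 postulates the statistical behavior of the update. Our main result instead derives that behavior from conditions on the model.

**Assumption 4.2.**

1. The set $\Theta$ is compact and convex, with $\theta^\star$ in its interior. The densities $p_\theta$ and $p_{\rm data}$ have a common dominating measure. Each $p_\theta(x)$ is positive and is $C^3$ in $\theta$ on a neighborhood of $\Theta$.
2. Let $M(x)=\max_{1\le k\le3}\sup_{\theta\in\Theta}\|\nabla^k\ell_\theta(x)\|$. There is $M_0>0$ such that $\mathbb E_qe^{M/M_0}\le2$ for $q=p_{\rm data}$ and for every $q=p_\theta$.
3. The maximizer $\theta^\star$ is unique, and $A,F\succ0$.

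This requires neither concavity nor small misspecification. For example, take a minimal exponential family on a compact convex subset of the interior of its natural parameter space. The assumption holds if $\theta^\star$ is interior and the sufficient statistic is sub-exponential under $p_{\rm data}$. Section 5 gives nonconcave examples.

### 4.3. Iterative Fine-Tuning at Every Augmentation Ratio

We first improve (1) in its original setting.

**Theorem 4.3 (Exact Local Rate).** *Suppose Assumption 4.1 holds, and let $\theta_{t+1}=\pi_\gamma\mathcal G_\lambda^n(\theta_t)$. For all $\lambda>0$ and $\gamma\ge0$,*

$$
\rho_\star\le\frac1{1+\gamma}\cdot\frac{\lambda(\alpha+\varepsilon L)}{\alpha+\lambda(\alpha+\varepsilon L)}<1.
\tag{3}
$$

*For each $\rho\in(\rho_\star,1)$ there is $r>0$ with the following property. If $\|\theta_0-\theta^\star\|\le r$ and $\tau_n(\delta/t)\le(1-\rho)r$, then with probability at least $1-\delta$,*

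$$
\|\theta_t-\theta^\star\|\le\chi\Big[\tau_n(\delta/t)\sum_{i=0}^{t-1}\rho^i+\rho^t\|\theta_0-\theta^\star\|\Big],\qquad\chi=\sqrt{\|A\|/\alpha}.
\tag{4}
$$

*If $\rho>\frac{\lambda(1+\varepsilon L/\alpha)}{(1+\lambda)(1+\gamma)}$, one may take $\chi=1$. For $\rho<\rho_\star$, the estimate fails for every constant $\chi$, even when $\tau_n=0$.*

We prove Theorem 4.3 in Appendix A.

**Remark 4.4.** Wherever (1) applies, $\frac{\lambda(1+\varepsilon L/\alpha)}{(1+\lambda)(1+\gamma)}<\rho_{\rm G}$. So (4) gives (1) with a strictly better rate. The condition on $\tau_n$ keeps the iterates in the neighborhood where the assumptions hold. The proof of (1) needs such a condition too, although it is not stated there.

Estimate (4) adds up the norms of the errors made in different generations. With $\gamma=0$ and the natural one-step error $\tau_n(\delta)\asymp\sqrt{\log(1/\delta)/N}$, it gives only $\sqrt{(1+\lambda)\log(t/\delta)/n}$. Our main result removes the dependence on both $\lambda$ and $t$.

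**Theorem 4.5 (Uniform Finite-Sample Stability).** *Suppose Assumption 4.2 holds, and fix $\beta\in(0,1)$. There are $r,c,C>0$, depending only on $\beta$, the model class, and $p_{\rm data}$, such that the local loop on $B_r$ satisfies the following for all $n\ge1$, $m=\lambda n\ge0$, and $\gamma\ge0$.*

**A.** *For every fixed $\theta_0\in B_r$, every $t\ge0$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\|\theta_t-\theta^\star\|\le C\rho_\beta^{\,t}\|\theta_0-\theta^\star\|+C\sqrt{\frac{\log(2/\delta)}{\nu}} .
\tag{5}
$$

*If $\theta_0=\hat\theta$, the same holds with $\sqrt{\log(2/\delta)/n}$ in place of $\|\theta_0-\theta^\star\|$.*

**B.** *For either initialization and every $t\ge2\lceil\log(2\nu)/(1-\rho_\beta)\rceil$,*

$$
\big\|\mathbb E(\theta_t-\theta^\star)(\theta_t-\theta^\star)^\top-\Sigma\big\|\le C\nu^{-3/2},
$$

*where, with $G=nA+m_1F$,*

$$
\Sigma=n\,G^{-1}\Omega G^{-1}+m\,G^{-1}F(G+2m_0F)^{-1}.
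\tag{6}
$$

**C.** *If $\theta_0=\hat\theta$, then with probability at least $1-C(T+1)e^{-cn}$, each of $\theta_0,\dots,\theta_T$ is the unique maximizer of its objective over all of $\Theta$. On this event the local and global loops coincide through generation $T$.*

We prove Theorem 4.5 in Appendix B.

**Remark 4.6.** The ratio $\lambda$ may grow arbitrarily fast with $n$. If $p_{\rm data}=p_{\theta^\star}$, then $A=F=\Omega$ and

$$\Sigma=\Big(\frac n\nu+\frac{m}{\nu+2m_0}\Big)\frac{F^{-1}}{\nu}.$$

The factor in parentheses lies between $1/2$ and $3/2$. In particular, the order $\nu^{-1/2}$ in (5) cannot be improved.

Gillman et al. argue that correction helps by comparing upper bounds. Part B lets us compare the errors themselves.

**Corollary 4.7.** *In the setting of Theorem 4.5B, $\mathbb ER(\theta_t)=\frac12\operatorname{tr}(A\Sigma)+O(\nu^{-3/2})$. For $\lambda>0$, the leading term is strictly decreasing in $\gamma$. For $\gamma=0$, uniformly in $\lambda$,*

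$$
\mathbb ER(\theta_t)-\mathbb ER(\hat\theta)=\frac1{2n}\sum_{i=1}^d\frac{\lambda\kappa_i}{1+2\lambda\kappa_i}+O(n^{-3/2})\le\frac d{4n}+O(n^{-3/2}).
$$

*Proof.* Use coordinates in which $\theta^\star=0$, $A=I$, and $F$ is diagonal. Then $R(\theta)=\frac12\|\theta\|^2+O(\|\theta\|^3)$. The moment bound (14) in Appendix B gives $\mathbb E\|\theta_t\|^3=O(\nu^{-3/2})$, which proves the first claim. Next,

$$
\operatorname{tr}(A\Sigma)=\sum_{i=1}^d\Big[\frac{n\Omega_{ii}}{(n+m_1\kappa_i)^2}+\frac{m\kappa_i}{(n+m\kappa_i)^2-m_0^2\kappa_i^2}\Big].
$$

Increasing $\gamma$ increases $m_1$ and decreases $m_0$, which gives monotonicity. For the last claim, set $\gamma=0$ and subtract the case $m=0$, in which $\theta_t$ is the MLE. ∎

### 4.4. Iterative Fine-Tuning from Every Initialization

Call $\theta\ne\theta^\star$ a *spurious fixed point* if it maximizes $\Psi_\theta$ over $\Theta$. Call it *strict* if it is the only maximizer. Define

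$$\Gamma=\sup_{\theta\ne\theta^\star}\frac{\mathrm{KL}(\theta\|\theta^\star)}{\mathrm{KL}(\theta^\star\|\theta)} .$$

This is finite under Assumption 4.2, by Lemma B.1.

**Theorem 4.8 (Global Stability).** *Suppose Assumption 4.2 holds. Fix $\beta\in(0,1)$, a rational $\lambda>0$, and $\gamma\ge0$, and consider the global loop.*

**A.** *If there is no spurious fixed point, then (5) holds for every $\theta_0\in\Theta$ and all $n,t,\delta$. The constant $C$ may depend on $\lambda$ and $\gamma$.*

**B.** *There is no spurious fixed point if*

$$
\lambda\,\mathrm{KL}(\theta\|\theta^\star)<(1+\gamma)R(\theta)+\lambda\gamma\,\mathrm{KL}(\theta^\star\|\theta)\qquad\text{for all }\theta\ne\theta^\star.
\tag{7}
$$

*In particular, $\gamma\ge\Gamma$ suffices for every $\lambda$. On the range $\gamma\ge2\Gamma$, the constant in part A can be chosen independently of $\lambda$ and $\gamma$. If $\ell_\theta(x)$ is concave in $\theta$, there is no spurious fixed point for any $\lambda$ and $\gamma$.*

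**C.** *If there is a strict spurious fixed point, then the conclusion of part A fails for every constant $C$ and every rate less than $1$.*

We prove Theorem 4.8 in Appendix C. Together, Theorems 4.3 and 4.8 give a precise form of both halves of the conjecture of Gillman et al. Every augmentation ratio is allowed, even without correction. Every initialization is allowed once $\gamma\ge\Gamma$.

## 5. Toy Example: Gaussian

Let $p_\theta=\mathcal N(\mu(\theta),I)$ and $p_{\rm data}=p_{\theta^\star}$, with $\Theta$ as in Assumption 4.2. Suppose that $\mu$ is $C^3$, has injective derivative at $\theta^\star$, and takes the value $\mu(\theta^\star)$ only there. Then $M(x)\le C(1+\|x\|)$, and Assumption 4.2 holds.

Here $R(\theta)$ and both divergences equal $\frac12\|\mu(\theta)-\mu(\theta^\star)\|^2$. Hence $\Gamma=1$, and (7) becomes

$$\lambda(1-\gamma)<1+\gamma.\tag{8}$$

Under (8), every such model is globally stable, however nonconvex its set of means.

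This threshold is sharp. Take $\mu(\theta)=(\cos\theta,2\sin\theta)$ on $\Theta=[-1,4]$, with $\theta^\star=0$. At $\theta=\pi$, the training mixture has mean $(u,0)$, where $u=1-2m_0/N$. So maximizing $\Psi_\pi$ is the same as minimizing

$$\|\mu(\theta')-(u,0)\|^2=4+u^2-2u\cos\theta'-3\cos^2\theta'.$$

If $\lambda(1-\gamma)>1+\gamma$, then $u<0$. The right side is strictly concave in $\cos\theta'$, and comparing its values at $\cos\theta'=\pm1$ shows that $\theta'=\pi$ is the unique minimizer. Thus $\pi$ is a strict spurious fixed point. For every $\gamma<\Gamma=1$, global stability therefore fails in this model once $\lambda$ is large enough.

## 6. Conclusion

Near the optimum, additional synthetic data slows a self-consuming loop down but does not destabilize it, and its statistical cost is bounded uniformly in the augmentation ratio. Correction raises the effective sample size from $n$ to $\nu$, and sufficiently strong correction removes all spurious fixed points. Natural next steps are to treat imperfect correctors and models with singular Fisher information.

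## Appendix A. Mathematical Theory: The Proof of Theorem 4.3

The Jacobian below was computed by Bertrand et al. for $\gamma=0$ and by Gillman et al. in general. They bound it by a Neumann series, which discards the sign of $F$. We diagonalize it instead.

**We first compute the Jacobian.** Let $K(\theta,\theta')=\mathbb E_{p_\theta}\ell_{\theta'}$. By Gibbs' inequality, $K(\theta,\cdot)$ is maximized at $\theta$. Hence $F\succeq0$ and $\nabla_{\theta'}K(\theta,\theta)=0$. Differentiating this identity gives $\partial_\theta\nabla_{\theta'}K(\theta^\star,\theta^\star)=F$.

It follows that the $C^1$ map $(\theta,\theta')\mapsto(1+\lambda)\nabla\Psi_\theta(\theta')$ vanishes at $(\theta^\star,\theta^\star)$. Its partial derivatives there are $\frac\lambda{1+\gamma}F$ in $\theta$ and $-(A+\lambda F)\prec0$ in $\theta'$. By the implicit function theorem and continuity of the Hessian, $\Psi_\theta$ has a unique local maximizer $g(\theta)=\pi_\gamma\mathcal G_\lambda^\infty(\theta)$ near $\theta^\star$ whenever $\theta$ is near $\theta^\star$. The map $g$ is $C^1$, it fixes $\theta^\star$, and its Jacobian there is

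$$J=\frac\lambda{1+\gamma}(A+\lambda F)^{-1}F.$$

**Next we bound it.** Put $Q=A^{-1/2}FA^{-1/2}\succeq0$, whose eigenvalues are the $\kappa_i$. Then

$$A^{1/2}JA^{-1/2}=\frac\lambda{1+\gamma}(I+\lambda Q)^{-1}Q$$

is symmetric, with eigenvalues $\frac1{1+\gamma}\frac{\lambda\kappa_i}{1+\lambda\kappa_i}$. So $\rho_\star$ is both the spectral radius of $J$ and its operator norm for $|v|=\sqrt{v^\top Av/\|A\|}$. This norm satisfies $|v|\le\|v\|\le\chi|v|$.

Coupling $p_{\rm data}$ with $p_{\theta^\star}$ and using the Lipschitz assumption gives $\|F-A\|\le\varepsilon L$. Thus $F\preceq(1+\varepsilon L/\alpha)A$, so $\kappa_1\le1+\varepsilon L/\alpha$. This proves (3).

**We now prove (4).** By differentiability, we can choose $r$ such that $|g(\theta)-\theta^\star|\le\rho|\theta-\theta^\star|$ on the ball $|\theta-\theta^\star|\le r$, and such that this ball lies in the neighborhood of Assumption 4.1(3). By a union bound, with probability at least $1-\delta$ that assumption holds with $\tau=\tau_n(\delta/t)$ at each of the first $t$ updates. Since $\rho r+\tau\le r$, the iterates then stay in the ball and satisfy

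$$|\theta_{k+1}-\theta^\star|\le\rho|\theta_k-\theta^\star|+\tau.$$

Iterating and converting norms gives (4).

For the claim with $\chi=1$, write

$$J=\frac{\lambda}{(1+\lambda)(1+\gamma)}\big[I+(A+\lambda F)^{-1}(F-A)\big].$$

Since $A+\lambda F\succeq\alpha I$, the bracket has Euclidean operator norm at most $1+\varepsilon L/\alpha$. The preceding argument now applies in the Euclidean norm.

**Finally we prove sharpness.** Suppose that $\|g^t(\theta)-\theta^\star\|\le\chi\rho^t\|\theta-\theta^\star\|$ near $\theta^\star$ for every $t$. Differentiating at $\theta^\star$ gives $\rho_\star^t\le\|J^t\|\le\chi\rho^t$ for every $t$. Hence $\rho\ge\rho_\star$. ∎

## Appendix B. The Proof of Theorem 4.5

### B.1. Mathematical Setup and Notation

An affine change of parameters preserves Assumption 4.2 and changes norms by constant factors. Formula (6) transforms as a covariance matrix under such a change. We may therefore assume that

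$$\theta^\star=0,\qquad A=I,\qquad F=\operatorname{diag}(\kappa_1,\dots,\kappa_d).$$

From now on, $|\cdot|$ is the Euclidean or operator norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Unless stated otherwise, constants $c,C$ and those in $O(\cdot)$ depend only on the model class and $p_{\rm data}$. Let $\mathcal F_t$ be generated by the real data and by all synthetic batches before batch $t$.

Put $h=\nu/N\in(0,1]$, and define

$$
H=\frac{nI+mF}{N},\qquad J=I-\frac{H^{-1}G}N=\operatorname{diag}\Big(\frac{m_0\kappa_i}{n+m\kappa_i}\Big).
$$

Then $H\succeq c_0I$ with $c_0=\min(1,\kappa_d)$, and $|J|=\rho_\star$. The diagonal entries of $I-J$ are $\frac{n+m_1\kappa_i}{n+m\kappa_i}$, so

$$ch\le1-\rho_\star\le|I-J|\le Ch.\tag{9}$$

The loop thus remembers about $1/h$ generations, and $h$ can be arbitrarily small. This is the main difficulty in the proof.

**Lemma B.1.** *The following hold on $\Theta$.*

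1. *If $|f|\le(1+M)^2$, then $|\mathbb E_{p_\theta}f-\mathbb E_{p_{\theta'}}f|\le C|\theta-\theta'|$.*
2. *We have $\mathbb E_{p_{\rm data}}\nabla\ell_0=\mathbb E_{p_0}\nabla\ell_0=0$ and $\mathbb E_{p_0}\nabla\ell_0\nabla\ell_0^\top=F$.*
3. *We have $R(\theta)\ge c|\theta|^2$, $\mathrm{KL}(0\|\theta)\ge c|\theta|^2$, and $\mathrm{KL}(\theta\|\theta')\le C|\theta-\theta'|^2$.*

*Proof.* For item 1, integrate $|f|$ against the bound

$$|p_\theta-p_{\theta'}|\le|\theta-\theta'|\int_0^1M\,p_{\theta'+u(\theta-\theta')}\,du,$$

and use $\sup_\theta\mathbb E_{p_\theta}(1+M)^3\le C$.

The envelope $M$ lets us differentiate $R$ and $\mathrm{KL}(0\|\cdot)$ three times under the expectation, with bounded derivatives. Both functions are minimized at $0$, so the two means in item 2 vanish. Near $0$, the first two derivatives of $p_\theta$ are dominated by the integrable function $(M+M^2)e^{M/(2M_0)}p_0$. Differentiating $\int p_\theta=1$ twice gives the identity for $F$.

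The Hessians of $R$ and $\mathrm{KL}(0\|\cdot)$ at $0$ are $I$ and $F$, which gives the lower bounds in item 3 near $0$. Away from $0$, we have $R>0$ by uniqueness of $\theta^\star$. We also have $\mathrm{KL}(0\|\theta)>0$ there, since $p_\theta=p_0$ almost everywhere would force $R(\theta)=0$. Compactness extends the lower bounds to $\Theta$. Finally, item 1 gives

$$\mathrm{KL}(\theta\|\theta')+\mathrm{KL}(\theta'\|\theta)=(\mathbb E_{p_\theta}-\mathbb E_{p_{\theta'}})(\ell_\theta-\ell_{\theta'})\le C|\theta-\theta'|^2.\qquad∎$$

Next, write $\Phi_t=\Psi_{\theta_t}+(e+e_t)/N$, where

$$
e(\theta')=\sum_{i}\big(\ell_{\theta'}(X_i)-\mathbb E_{p_{\rm data}}\ell_{\theta'}\big),\qquad
e_t(\theta')=\sum_{j}\big(\ell_{\theta'}(Y_{t,j})-\mathbb E_{\pi_\gamma p_{\theta_t}}\ell_{\theta'}\big).
$$

Let $U=\sup_\Theta(|\nabla e|+|\nabla^2e|)$, define $U_t$ from $e_t$ in the same way, and put $\omega_t=(U+U_t)/N$.

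**Lemma B.2.** *For $p\ge2$, we have $\|U\|_p\le C(\sqrt{pn}+p)$ and $\mathbb E[U_t^p\mid\mathcal F_t]^{1/p}\le C(\sqrt{pm}+p)$.*

*Proof.* We use two standard inequalities.

- **Bernstein's inequality.** A sum of $k$ independent centered variables $Z_i$ with $\mathbb Ee^{|Z_i|/b}\le2$ has $L^p$ norm at most $Cb(\sqrt{pk}+p)$. This is the integrated form of Vershynin (2018, Theorem 2.8.1).
- **The Sobolev embedding.** For a $C^1$ function $f$ on the convex body $\Theta$, we have $\sup|f|\le C\big(\int_\Theta(|f|+|\nabla f|)^{d+1}\big)^{1/(d+1)}$ (Adams and Fournier, 2003, Theorem 4.12).

Let $f$ be a partial derivative of $e$ of order one or two. For $p\ge d+1$, the embedding and Minkowski's integral inequality give

$$\big\|\sup|f|\big\|_p\le C\sup_\theta\big(\|f(\theta)\|_p+\|\nabla f(\theta)\|_p\big).$$

The summands of $f(\theta)$ and of each coordinate of $\nabla f(\theta)$ are centered and bounded by $M(X_i)+\mathbb EM$. Bernstein's inequality gives the claim for $p\ge d+1$, and smaller $p$ follow by monotonicity. The same argument applies conditionally to $e_t$, because $\pi_\gamma p_{\theta_t}$ inherits the exponential moment bound. ∎

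The next lemma is a variant of the smoothness inequalities used to bound martingales (compare Pinelis, 1994).

**Lemma B.3.** *Let $p$ be even, and let $\eta$ be a centered random vector with $\mathbb E|\eta|^{2k}\le(k\sigma^2)^k$ for $1\le k\le p/2$. Then every fixed vector $u$ satisfies $\mathbb E|u+\eta|^p\le(|u|^2+12p\sigma^2)^{p/2}$.*

*Proof.* Let $v=\eta-\eta'$, where $\eta'$ is an independent copy of $\eta$. Then $v$ is symmetric and $\mathbb E|v|^{2k}\le(4k\sigma^2)^k$. For given $|u|$ and $|v|$, the quantity $|u+v|^p+|u-v|^p$ is an even convex function of $\langle u,v\rangle$, so it is largest when $u$ and $v$ are parallel. Together with Jensen's inequality, this gives

$$\mathbb E|u+\eta|^p\le\mathbb E|u+v|^p\le\sum_{k=0}^{p/2}\binom p{2k}|u|^{p-2k}\,\mathbb E|v|^{2k}.$$

For $k\ge1$,

$$\binom p{2k}=\binom{p/2}k\prod_{j=0}^{k-1}\frac{p-2j-1}{2j+1}\le\binom{p/2}k\frac{p^k}{k!}\le\binom{p/2}k\Big(\frac{3p}k\Big)^k.$$

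The binomial theorem completes the proof. ∎

### B.2. One Generation of Fine-Tuning

Define

$$
\zeta=\frac{H^{-1}\nabla e(0)}N,\qquad
\eta_t=\frac{H_{\theta_t}^{-1}\nabla e_t(\theta_t)}N,\qquad
\mathcal E_t=h|\theta_t|^2+\frac{U^2}{\nu N}+\frac{U_t^2}{N^2},
$$

where $H_\theta=-\nabla^2\Psi_\theta(\theta)$ and the Hessian is taken in the argument $\theta'$. We show below that $H_\theta$ is invertible near $0$. Note that $\mathbb E[\eta_t\mid\mathcal F_t]=0$.

It matters that $\eta_t$ uses the Hessian at the current iterate. Using $H$ instead would leave a remainder of order $|\theta_t|/\sqrt N$, which is too large to sum over $1/h$ generations.

From $h\le1$ and the inequality of arithmetic and geometric means,

$$\omega_t^2+h^2|\theta_t|^2+U|\theta_t|/N\le C\mathcal E_t.\tag{10}$$

**Lemma B.4.** *There are constants $0<r_0\le r_1$ such that the following holds whenever $|\theta_t|\le r_0$. If $\omega_t\le r_0$, then $\Phi_t$ is strictly concave on $B_{r_1}$ and has a unique maximizer $\tilde\theta$ over $\Theta$. This maximizer lies in the interior of $B_{r_1}$ and satisfies*

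$$
\tilde\theta=J\theta_t+\zeta+\eta_t+O(\mathcal E_t),\qquad|\tilde\theta-\theta_t|^2\le C\mathcal E_t.
\tag{11}
$$

*If $\omega_t>r_0$, then (11) holds for every $\tilde\theta\in\Theta$.*

*Proof.* Write $\theta=\theta_t$.

**We first locate the maximizer.** The third derivatives of $\Psi_\theta$ are bounded, and $\nabla^2\Psi_0(0)=-H$. With Lemma B.1(1), this gives

$$|\nabla^2\Psi_\theta(\theta')+H|\le C(|\theta|+|\theta'|).$$

Choose $r_1$ so that $B_{r_1}$ lies in the interior of $\Theta$, and so that $H_\theta\succeq\frac{c_0}2I$ and $-\nabla^2\Phi_t(\theta')\succeq\frac{c_0}2I$ whenever $|\theta|,|\theta'|,\omega_t\le r_1$. In particular, $H_\theta^{-1}=H^{-1}+O(|\theta|)$ on $B_{r_1}$.

For every $\theta'\in\Theta$,

$$
\Psi_\theta(\theta')-\Psi_\theta(0)=-\frac{nR(\theta')+m\,\mathrm{KL}(0\|\theta')}N+\frac{m_0}N(\mathbb E_{p_\theta}-\mathbb E_{p_0})(\ell_{\theta'}-\ell_0).
\tag{12}
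$$

By Lemma B.1, any maximizer $\tilde\theta$ therefore satisfies

$$0\le\Phi_t(\tilde\theta)-\Phi_t(0)\le-c|\tilde\theta|^2+C|\theta||\tilde\theta|+\omega_t|\tilde\theta|.$$

Thus $|\tilde\theta|\le C(|\theta|+\omega_t)$. Choose $r_0\le r_1$ so that this is less than $r_1$ when $|\theta|,\omega_t\le r_0$. In that case $\tilde\theta$ is unique and $\nabla\Phi_t(\tilde\theta)=0$.

**Next we prove (11) when $\omega_t\le r_0$.** Let $g=\nabla\Phi_t(\theta)$ and $\Delta=\tilde\theta-\theta$. The KL term in (2) is minimized at $\theta'=\theta$, so $\nabla\Psi_\theta(\theta)=-\nabla V(\theta)$. The function $V$ has gradient $0$ and Hessian $G/N$ at $0$, and its third derivatives are $O(h)$. Also $|\nabla e(\theta)-\nabla e(0)|\le U|\theta|$. Hence

$$
g=\frac{-G\theta+\nabla e(0)+\nabla e_t(\theta)}N+O(\mathcal E_t),\qquad|g|\le Ch|\theta|+\omega_t.
$$

Strong concavity gives $|\Delta|\le2|g|/c_0$, so $|\Delta|^2\le C\mathcal E_t$ by (10). Taylor's theorem gives

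$$0=\nabla\Phi_t(\tilde\theta)=g-H_\theta\Delta+O(\omega_t|\Delta|+|\Delta|^2),$$

and so $\Delta=H_\theta^{-1}g+O(\mathcal E_t)$.

In the first two terms of $g$, replacing $H_\theta^{-1}$ by $H^{-1}$ costs $O(h|\theta|^2+U|\theta|/N)=O(\mathcal E_t)$. This yields $\Delta=(J-I)\theta+\zeta+\eta_t+O(\mathcal E_t)$, as required.

**Finally, suppose $\omega_t>r_0$.** Each of $\tilde\theta$, $J\theta$, $\zeta$, $\eta_t$, and $|\tilde\theta-\theta|^2$ is $O(1+\omega_t)$. In this case $1+\omega_t\le C\omega_t^2\le C\mathcal E_t$. ∎

### B.3. Stability for Finite Sampling

Consider the local loop on $B_r$, with $r\le r_0$ to be chosen. Let $\tilde\theta_{t+1}$ be the maximizer of $\Phi_t$ over $\Theta$ if $\omega_t\le r_0$, and let $\tilde\theta_{t+1}=\theta_{t+1}$ otherwise. Then (11) always holds for $\tilde\theta_{t+1}$, with constants independent of $r$. Moreover,

$$
\text{either }\ \tilde\theta_{t+1}=\theta_{t+1},\quad\text{or }\ |\tilde\theta_{t+1}|>r=|\theta_{t+1}|.
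\tag{13}
$$

To see this, suppose $\omega_t\le r_0$. If $\tilde\theta_{t+1}\in B_r$, it is also the unique maximizer over $B_r$. If $|\theta_{t+1}|<r$, then $\theta_{t+1}$ is a critical point, so it equals $\tilde\theta_{t+1}$ by strict concavity.

**We first prove part A.** We claim that, for a suitable $r$, either initialization, and every even $p\ge2$,

$$\|\theta_t\|_p\le\rho_\beta^{\,t}\|\theta_0\|_p+C_1\sqrt{p/\nu},\tag{14}$$

where $C_1$ may also depend on $\beta$. Since $\Theta$ is bounded, we may assume $p\le4\nu$. Put $x_t=\|\theta_t\|_p$ and $s=\sqrt{p/\nu}\le2$, so that $p/N=hs^2$.

Lemma B.2 gives $\|U\|_{2p}\le C\sqrt{p\nu}$ and $\|U_t\|_{2p}\le C\sqrt{pN}$. Therefore

$$\|\zeta\|_p\le Chs,\qquad\|\mathcal E_t\|_p\le hrx_t+Chs^2.$$

It also gives $\mathbb E[|\eta_t|^{2k}\mid\mathcal F_t]\le(Ck/N)^k$ for $2k\le p$. Apply Lemma B.3 conditionally on $\mathcal F_t$, followed by the triangle inequality in $L^{p/2}$, to get

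$$\|J\theta_t+\eta_t\|_p^2\le\rho_\star^2x_t^2+Chs^2.$$

By (13), $|\theta_{t+1}|\le|\tilde\theta_{t+1}|$. So (11) implies

$$x_{t+1}\le\sqrt{\rho_\star^2x_t^2+Chs^2}+Chr\,x_t+Chs.$$

By (9), we can fix $r$, independently of $n,m,\gamma$, so that $Chr\le\frac\beta2(1-\rho_\star)$. From here on, constants may depend on $\beta$ and $r$. For any $y\ge\max(x_t,s)$, the inequality $\rho_{\beta/2}\ge\max(\rho_\star,\beta/2)$ gives

$$\sqrt{\rho_\star^2x_t^2+Chs^2}\le\rho_{\beta/2}\,y+\frac{Chs^2}{\beta y}\le\rho_{\beta/2}\,y+\frac{Chs}\beta.$$

Using (9) again, we obtain $x_{t+1}\le\rho_\beta y+C_1(1-\rho_\beta)s$ for some $C_1\ge1$. Induction with $y=\rho_\beta^{\,t}x_0+C_1s$ proves (14).

Now let $p$ be the least even integer that is at least $\log(2/\delta)$. By Markov's inequality, $|\theta_t|\le3\|\theta_t\|_p$ except with probability $3^{-p}\le\delta$. This proves (5).

The MLE is the first iterate of the loop with $m=0$ started at $0$. So (14) gives $\|\hat\theta\|_p\le C_1\sqrt{p/n}$. Substituting this into (14) proves the claim for $\theta_0=\hat\theta$.

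**Next we prove part B.** We use a cutoff to remove the effect of the boundary. Fix a smooth map $\psi:\mathbb R^d\to\mathbb R^d$ with $\psi(\theta)=\theta$ for $|\theta|\le r/2$ and $\psi(\theta)=0$ for $|\theta|\ge r$. Then $\psi(\theta)=\theta+O(|\theta|^2)$, $D\psi(\theta)=I+O(|\theta|)$, and $D^2\psi$ is bounded.

Put $z_t=\psi(\theta_t)$ and $\eta_t'=D\psi(\theta_t)\eta_t$. By (13), $z_{t+1}=\psi(\tilde\theta_{t+1})$. Expanding $\psi$ at $\theta_t$ and using (11) gives

$$z_{t+1}=z_t+D\psi(\theta_t)\big[(J-I)\theta_t+\zeta\big]+\eta'_t+O(\mathcal E_t).$$

By (9), the middle term equals $(J-I)z_t+\zeta+O(h|\theta_t|^2+U|\theta_t|/N)$. Hence, by (10),

$$z_{t+1}=Jz_t+\zeta+\eta_t'+O(\mathcal E_t).\tag{15}$$

Let $t_0=\lceil\log(2\nu)/(1-\rho_\beta)\rceil$, so that $\rho_\beta^{\,t_0}\le1/\nu$. For $k\ge t_0$, (14) and Lemma B.2 give

$$\|\theta_k\|_4\le C\nu^{-1/2},\qquad\|\mathcal E_k\|_2\le C/N,\qquad\|\theta_k-z_k\|_2\le C/\nu.$$

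Let $\bar z=G^{-1}\nabla e(0)$. It is $\mathcal F_0$-measurable, and it satisfies $\bar z=J\bar z+\zeta$ and $\mathbb E\bar z\bar z^\top=nG^{-1}\Omega G^{-1}$. For $t\ge2t_0$, unroll (15) over the last $t_0$ steps:

$$
z_t-\bar z=J^{t_0}(z_{t-t_0}-\bar z)+Z+\sum_{j<t_0}J^jO(\mathcal E_{t-1-j}),\qquad Z:=\sum_{j<t_0}J^j\eta'_{t-1-j}.
$$

The first term has $L^2$ norm $O(1/\nu)$. By (9), the last has $L^2$ norm $O(1/(Nh))=O(1/\nu)$. Therefore

$$\|\theta_t-\bar z-Z\|_2\le C/\nu.\tag{16}$$

The $\eta'_k$ are martingale differences, so they are uncorrelated with one another and with $\bar z$. By Lemma B.1 and the bound $|\nabla\ell_\theta-\nabla\ell_0|\le M|\theta|$, the covariance of $\nabla\ell_\theta$ under $\pi_\gamma p_\theta$ is $F+O(|\theta|)$. Thus, for $k\ge t_0$,

$$\mathbb E\eta'_k\eta_k'^\top=\frac m{N^2}H^{-1}FH^{-1}+O\Big(\frac1{N\sqrt\nu}\Big).$$

In $\mathbb EZZ^\top$ these errors sum to $O(\nu^{-3/2})$, by (9). Extending the main sum to infinity costs $O(\rho_\star^{2t_0}/\nu)$. So, up to $O(\nu^{-3/2})$, the matrix $\mathbb EZZ^\top$ equals

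$$
\sum_{j\ge0}\frac m{N^2}J^jH^{-1}FH^{-1}J^j=\operatorname{diag}\Big(\frac{m\kappa_i}{(n+m\kappa_i)^2-m_0^2\kappa_i^2}\Big)=m\,G^{-1}F(G+2m_0F)^{-1}.
$$

We have shown that $\bar z+Z$ has second moment matrix $\Sigma+O(\nu^{-3/2})$. In particular, $\|\bar z+Z\|_2\le C\nu^{-1/2}$. Combining this with (16) proves part B.

**Finally we prove part C.** Part A, with $\delta=2e^{-cn}$ and $c$ small, gives $\mathbb P(|\theta_t|=r)\le Ce^{-cn}$. Lemma B.2 and Markov's inequality, with $p$ a small multiple of $N$, give $\mathbb P(\omega_t>r_0)\le Ce^{-cN}$. Small $n$ and $N$ are covered by enlarging $C$.

If $\omega_t\le r_0$ and $|\theta_{t+1}|<r$, then (13) shows that $\theta_{t+1}$ is the unique maximizer over $\Theta$. The same argument with $m=0$ covers $\theta_0=\hat\theta$. A union bound completes the proof. ∎

## Appendix C. The Proof of Theorem 4.8

We keep the notation of Appendix B and let $D$ be the diameter of $\Theta$.

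**We first prove part A.** The idea is to combine a local contraction and a global descent inequality into a single Lyapunov function.

We have $|\zeta|+|\eta_t|\le C\omega_t$ and $\mathcal E_t\le h|\theta_t|^2+\omega_t^2/h$. By Lemma B.4 and (9), there is an $r\in(0,r_0]$, independent of $n,\lambda,\gamma$, such that

$$|\theta_t|\le r\quad\Longrightarrow\quad|\theta_{t+1}|\le\rho_\beta|\theta_t|+C\omega_t/h.\tag{17}$$

Here we used $\omega_t^2\le\omega_t$ when $\omega_t\le1$, and $|\theta_{t+1}|\le D\omega_t$ otherwise.

Define the gap $a(\theta)=\max_\Theta\Psi_\theta-\Psi_\theta(\theta)\ge0$. By (12) and Lemma B.1, $\Psi_\theta(\theta')-\Psi_\theta(0)$ is jointly continuous, so $a$ is continuous. Since there is no spurious fixed point,

$$a_0:=\min\{a(\theta):\theta\in\Theta,\ |\theta|\ge r\}>0.$$

The function $\Phi_t-\Psi_{\theta_t}$ is $\omega_t$-Lipschitz, so $\Psi_{\theta_t}(\theta_{t+1})\ge\max_\Theta\Psi_{\theta_t}-D\omega_t$. By (2) and nonnegativity of KL,

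$$V(\theta_{t+1})\le V(\theta_t)-a(\theta_t)+D\omega_t.\tag{18}$$

Set

$$\Lambda=\frac1{a_0}\log\frac D{\beta r},\qquad W(\theta)=|\theta|\exp(\Lambda V(\theta)).$$

Below, $C'$ denotes constants that may also depend on lower bounds for $h$ and $a_0$. Since $0\le V\le C$, we have $|\theta|\le W(\theta)\le C'|\theta|$. The exponential function is Lipschitz on $(-\infty,\Lambda\max V]$, so (18) gives

$$W(\theta_{t+1})\le|\theta_{t+1}|\exp\big(\Lambda V(\theta_t)-\Lambda a(\theta_t)\big)+C'\omega_t.$$

If $|\theta_t|\le r$, then (17) bounds the first term by $\rho_\beta W(\theta_t)+C'\omega_t$. If $|\theta_t|>r$, then

$$|\theta_{t+1}|\exp(-\Lambda a(\theta_t))\le D\exp(-\Lambda a_0)=\beta r\le\rho_\beta|\theta_t|,$$

so the first term is at most $\rho_\beta W(\theta_t)$. In both cases,

$$W(\theta_{t+1})\le\rho_\beta W(\theta_t)+C'\omega_t.$$

For $2\le p\le4N$, Lemma B.2 gives $\|\omega_t\|_p\le C\sqrt{p/N}$. Iterating and using (9), we obtain

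$$\|\theta_t\|_p\le C'\rho_\beta^{\,t}|\theta_0|+C'\sqrt{p/\nu}.$$

For larger $p$ this holds because $\Theta$ is bounded. Markov's inequality gives (5), as in Appendix B.

**Next we prove part B.** Comparing $\theta'=\theta$ with $\theta'=0$ in (2) gives

$$Na(\theta)\ge nR(\theta)+m_1\mathrm{KL}(0\|\theta)-m_0\mathrm{KL}(\theta\|0).$$

Condition (7) says that the right side is positive for $\theta\ne0$, so it excludes spurious fixed points. The condition holds when $\gamma\ge\Gamma$, because $R(\theta)>0$.

If $\gamma\ge2\Gamma$, then $h\ge\frac\gamma{1+\gamma}\ge\frac{2\Gamma}{1+2\Gamma}$. By Lemma B.1(3), we also have

$$a(\theta)\ge\frac{nR(\theta)+\frac12m_1\mathrm{KL}(0\|\theta)}N\ge ch|\theta|^2.$$

Thus $h$ and $a_0$ are bounded below independently of $\lambda$ and $\gamma$, and $C'$ is uniform on this range.

If $\ell_\theta$ is concave in $\theta$, then $V$ is convex with $V(0)=0$. For $\theta\ne0$ and small $u>0$, (2) and Lemma B.1(3) give

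$$\Psi_\theta((1-u)\theta)-\Psi_\theta(\theta)\ge uV(\theta)-Cu^2>0.$$

So $\theta$ is not a spurious fixed point.

**Finally we prove part C.** Start at a strict spurious fixed point $\theta^\circ$, and let $n\to\infty$ with $\lambda$ and $\gamma$ fixed. Suppose that $\theta_t\to\theta^\circ$ in probability. By (12) and Lemma B.2, $\Phi_t-\Phi_t(0)$ converges uniformly in probability to $\Psi_{\theta^\circ}-\Psi_{\theta^\circ}(0)$. This limit is continuous on the compact set $\Theta$ and is maximized only at $\theta^\circ$. Hence $\theta_{t+1}\to\theta^\circ$ in probability.

By induction, $\theta_t\to\theta^\circ$ for every fixed $t$. An estimate of the form (5) with rate $\rho<1$, applied with $\delta=1/2$, would then give $|\theta^\circ|\le C\rho^t|\theta^\circ|$ for all $t$. This is impossible, because $\theta^\circ\ne0$. ∎

## Appendix D. Discussion: The Main Limitations

As in Gillman et al., the corrector is idealized. It supplies fresh draws from $p_{\theta^\star}$, which is why $\nu$ can exceed $n$. The results for $\gamma=0$ use no such oracle.

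Theorems 4.5 and 4.8 assume exact maximization and a smooth model with a unique, nondegenerate optimum, so they do not directly cover overparameterized networks. Their constants depend on the model, including its dimension.

The bound for all $t$ in Theorem 4.5 concerns the local loop. For the global loop, we obtain all $t$ when there is no spurious fixed point. Otherwise we obtain exponentially many generations in $n$, starting from the MLE.
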